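# Intrinsic Riemannian Functional Data Analysis for Sparse Trajectories That Cross the Cut Locus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax rates are determined for the Fréchet mean function and the intrinsic covariance function of sparsely observed functional data on an arbitrary closed Riemannian manifold, with no restriction on the support of the data. Suppose that $n$ trajectories with $\beta\ge2$ bounded derivatives are each observed at $m$ random times, and that the Fréchet function grows quadratically. The mean and covariance are then Lipschitz but need not be differentiable. The mean can nevertheless be estimated at the Euclidean rate. For the covariance, the pointwise minimax rate is $n^{-1/2}+(nm^2)^{-1/3}$ on every closed manifold and for every $\beta$, and local linear smoothing can miss this rate by a polynomial factor. If the marginal densities are bounded, the faster rate available for concentrated data is restored exactly when every geodesic minimizes length up to its first conjugate point. The rates are attained by intrinsic estimators that smooth in time and on the manifold at many scales.

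## 1. Introduction

Longitudinal studies often record each subject at a few irregular times. Functional data analysis handles such records by pooling subjects, and for real-valued responses the theory is well developed (Yao, Müller and Wang, 2005; Cai and Yuan, 2010, 2011; Zhang and Wang, 2016). Many responses lie instead on a compact manifold. A wind direction is a point of a circle, a set of joint angles is a point of a torus, and the orientation of a body is a point of the rotation group $SO(3)$.

For such data the mean is the Fréchet mean function $\mu$, and the covariance is that of the Riemannian logarithms of the trajectories at $\mu$ (Dai and Müller, 2018; Lin and Yao, 2019). Dai, Lin and Müller (2021) estimated both from sparse observations. Shao, Lin and Yao (2022) gave the covariance an intrinsic definition, with values in a vector bundle. They showed that a local linear smoother estimates it at the rate $n^{-1/2}+(nm^2)^{-1/3}$ when it is twice differentiable. Recently, Chang and Hu (2026) obtained minimax rates for the mean, the covariance and the principal components.

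This theory of sparse observations is local. Dai, Lin and Müller keep the data at a positive distance from the cut locus of the mean. Shao, Lin and Yao work in a geodesically convex set, and Chang and Hu in a region where the squared distance is strongly convex. These conditions exclude every distribution of full support, including the von Mises and Fisher families. The difficulty is real: *the logarithm jumps at the cut locus, so even geodesic trajectories can have a nondifferentiable mean and covariance.* Moreover, the jumps occur at locations that depend on the unknown mean.

In this paper we remove the restriction on the support and determine what the removal costs. There are four components.

- First, we prove that at a Fréchet mean of *any* distribution, the expected oscillation of the logarithm over distance $\delta$ is at most $C\delta$. Both arguments of the logarithm may move, and $C$ depends only on the manifold.
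- Second, we construct estimators that split the logarithm into spatial scales and give each scale its own bandwidths in time. The mean estimator attains the Euclidean rate for $\beta$-smooth functions, although the mean may be only Lipschitz.
- Third, we show that the pointwise minimax rate for the covariance is $n^{-1/2}+(nm^2)^{-1/3}$ on every closed manifold, however smooth the trajectories are. Root-$n$ estimation requires $m\gtrsim n^{1/4}$, compared with $m\gtrsim n^{1/(2\beta)}$ for concentrated data.
- Fourth, we classify the manifolds on which bounded marginal densities remove this cost. They include spheres of dimension at least two and planar shape spaces, and exclude circles, tori and $SO(3)$.

The rate in the third item has the same form as that of Shao, Lin and Yao, but a different origin. Their smoothness assumption on the covariance can fail in our setting, and the error of their estimator can be of order $(nm^2)^{-1/4}$ or larger even when the mean is known.

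The first item builds on work showing that a Fréchet mean has little mass at its cut locus (Le and Barden, 2014; Hotz and Huckemann, 2015; Lytchak and Huckemann, 2025); see Hotz, Le and Wood (2024) for the effect of the cut locus on limit distributions. Playing semiconcavity against minimality is a familiar argument for barycenters (Kim and Pass, 2015). We need a quantitative form of it that also lets the observation move. Our smoothing in time uses the hyperbolic cross of Smolyak (1963). Tensor-product smoothness has been used in covariance estimation by Cai and Yuan (2010) and Chang and Hu (2026).

Section 2 presents the model and the geometric inequality. The estimators are constructed in Section 3, their optimality is established in Section 4, and Section 5 treats an example. All proofs are in the Supplementary Material that follows the references.

## 2. Covariance across the cut locus

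### 2.1. Preliminaries

Let $\mathcal M$ be a closed (compact, connected and without boundary) smooth Riemannian manifold of dimension $d\ge1$, with distance $d_{\mathcal M}$ and injectivity radius $\iota$. To compare tangent vectors at different points, we fix an isometric embedding into a Euclidean space with norm $|\cdot|$. The estimators do not use this embedding. Write
$$f(p,y)=\tfrac12d_{\mathcal M}^2(p,y),\qquad \mathcal G(p,y)=\{v\in T_p\mathcal M:\operatorname{Exp}_pv=y,\ |v|=d_{\mathcal M}(p,y)\},$$
and let $\operatorname{Log}_py$ be a Borel selection from $\mathcal G(p,y)$.

For a unit vector $\theta\in T_p\mathcal M$, the cut time $\mathfrak c(\theta)$ is the last time up to which the geodesic with initial velocity $\theta$ is minimizing. We call $\mathfrak c(\theta)\theta$ a *cut vector*. It is *conjugate* if the differential of $\operatorname{Exp}_p$ is singular there. The image of the cut vectors is the cut locus of $p$, a closed set of volume zero, outside which $\operatorname{Log}_p$ is smooth.

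We use three standard facts. For the first, see Cordero-Erausquin, McCann and Schmuckenschläger (2001).

**(G1)** There are $C_0,r_0>0$ such that $z\mapsto C_0|z|^2-f(\operatorname{Exp}_pz,y)$ is convex on $\{|z|\le r_0\}$ for all $p,y$. If $v\in\mathcal G(p,y)$, then $-v$ is a supergradient of $f(\cdot,y)$ at $p$.

**(G2)** Reversing geodesics is a smooth involution $(p,v)\mapsto(y,w)$ of the tangent bundle. It maps $\mathcal G(p,y)$ onto $\mathcal G(y,p)$ and is Lipschitz on bounded sets.

**(G3)** Parallel transport along a minimizing geodesic satisfies $|\mathcal P_p^qv-v|\le Cd_{\mathcal M}(p,q)|v|$.

Following Shao, Lin and Yao (2022), let $\mathbb L(p,q)$ be the space of linear maps from $T_p\mathcal M$ to $T_q\mathcal M$, with the Hilbert–Schmidt norm $\|\cdot\|_G$. The union of these spaces is the covariance vector bundle $\mathbb L$. Transporting both arguments along measurably chosen minimizing geodesics defines an isometry $\mathscr P$ between any two fibers.

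### 2.2. Riemannian functional data

We observe $(T_{ij},Y_{ij})$ for $i\le n$ and $j\le m$, where $n\ge3$, $m\ge2$ and
$$Y_{ij}=Y(T_{ij};W_i,\zeta_{ij})\in\mathcal M .$$
The subject effects $W_i$, the measurement errors $\zeta_{ij}$ and the times $T_{ij}$ form three independent i.i.d. arrays. Their distributions and the measurable map $Y$ are unknown. We abbreviate $Y(t)=Y(t;W,\zeta)$ and $F(p,t)=\mathbf Ef(p,Y(t))$. Fix an integer $\beta\ge2$ and a constant $A\ge1$.

**Assumption 2.1.** The times have a density on $[0,1]$ with values in $[1/A,A]$.

**Assumption 2.2.** The path $t\mapsto Y(t)$ has $\beta$ continuous derivatives, each bounded by $A$.

**Assumption 2.3.** For each $t$ there is a point $\mu(t)$ such that $F(p,t)-F(\mu(t),t)\ge d_{\mathcal M}^2(p,\mu(t))/A$ for all $p\in\mathcal M$.

Smooth trajectories are also assumed by Cai and Yuan (2011) and by Dai, Lin and Müller (2021). Assumption 2.3 corresponds to Assumption 4.5(b)–(c) of Shao, Lin and Yao (2022), with the constant made explicit. No density is required, and the trajectories may go anywhere on $\mathcal M$.

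### 2.3. Covariance function and its regularity

Define
$$V(t)=\mathbf E\{\operatorname{Log}_{\mu(t)}Y(t)\mid W\},\qquad \mathcal C(s,t)=\mathbf E\{V(s)\otimes V(t)\}\in\mathbb L(\mu(s),\mu(t)).\tag{1}$$
Thus $\mathcal C(s,t)$ is the expected raw covariance of two distinct visits at times $s$ and $t$. It is the intrinsic covariance function of a latent process $X$ whenever $\operatorname{Log}_\mu Y=\operatorname{Log}_\mu X+\varepsilon$ with conditionally centered $\varepsilon$. This identity holds in particular when there is no measurement error.

To measure the irregularity of the logarithm, put
$$\omega(p,y;R,\delta)=\operatorname{diam}\bigcup\{\mathcal G(p',y'):d_{\mathcal M}(p',p)\le R,\ d_{\mathcal M}(y',y)\le\delta\},$$
and $\omega_\delta(p,y)=\omega(p,y;\delta,\delta)$. These functions are bounded and upper semicontinuous.

**Theorem 2.1.** *There is a constant $C$, depending only on $\mathcal M$, such that for every Borel probability measure $P$ on $\mathcal M$, every minimizer $\mu$ of $\int f(\cdot,y)P(\mathrm dy)$ and every $\delta>0$,*
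$$\int\omega_\delta(\mu,y)\,P(\mathrm dy)\le C\delta .$$

**Corollary 2.1.** *Under Assumptions 2.2 and 2.3, for each $t$ the set $\mathcal G(\mu(t),Y(t))$ is almost surely a singleton, and $\mathbf EV(t)=0$. The functions $\mu$ and $\mathcal C$ are Lipschitz.*

Hence (1) does not depend on the selection of the logarithm. Section 5 shows that neither $\mu$ nor $\mathcal C$ need be differentiable.

## 3. Estimation

If $m>n$, we keep only $n$ visits per subject, which changes none of the rates below. We therefore assume $m\le n$, and write
$$N_1=nm,\qquad N_2=nm^2,\qquad b=\frac{\beta}{2\beta+1},\qquad r_\mu=n^{-1/2}+N_1^{-b}.$$
Divide the subjects into three groups of nearly equal size.

The first group supplies local polynomial kernels. Let $\mathbf u(z)=(1,z,\dots,z^{\beta-1})^\top1_{|z|\le1}$, and for $l\ge0$ set $\mathbf u_l(\tau)=\mathbf u(2^l(\tau-t))$. The eigenvalues of $\Gamma_l=2^l\,\mathbf E\{\mathbf u_l(T)\mathbf u_l(T)^\top\}$ are at least $c_\beta/A$, where $c_\beta$ is the least eigenvalue of $\int_0^{1/2}\mathbf u\mathbf u^\top$. Let $\hat\Gamma_l$ be the empirical version of $\Gamma_l$ in the first group, with any smaller eigenvalue raised to $c_\beta/A$. Put
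$$K_l^t(\tau)=2^l(1,0,\dots,0)\hat\Gamma_l^{-1}\mathbf u_l(\tau).$$

Next we smooth on the manifold. Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For a bounded vector-valued function $g$ on $\mathcal M$, let $S_\ell g(x)$ be the volume average of $g(y)$ with weight proportional to $\varphi(2^{\ell+1}d_{\mathcal M}(x,y)/\iota)$. Set $\Delta_0=S_0$ and $\Delta_\ell=S_\ell-S_{\ell-1}$. Both estimators are built from the terms
$$\psi^t_{\ell k}[g](\tau,y)=\{K^t_{\ell+k}(\tau)-1_{k\ge1}K^t_{\ell+k-1}(\tau)\}\,\Delta_\ell g(y),\qquad \ell,k\ge0 .$$

For the mean, let $\mathcal A=\{(\ell,k):2^{2\ell+(2\beta+1)k}\le N_1\}$. Let $\hat F(p,t)$ be the average of
$$\sum_{(\ell,k)\in\mathcal A}\psi^t_{\ell k}[f(p,\cdot)](T_{ij},Y_{ij})$$
over all visits of the second group. We take $\hat\mu(t)$ to be a measurable minimizer of the continuous function $\hat F(\cdot,t)$.

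The covariance estimator has a parameter $\gamma\in[1,2)$. Let $L=\lceil\log_2(1/r_\mu)\rceil$. For $0\le\ell,\ell'\le L$ define
$$\lambda_{\ell\ell'}=2^{-\gamma(\ell+\ell')/2},\qquad \nu_{\ell\ell'}=N_2^{-1/2}\,2^{\{\ell+\ell'-\gamma(\ell\vee\ell')\}/2}.$$
Let $\mathcal I_{\ell\ell'}$ consist of the pairs $(k,k')$ that satisfy both
$$2^{(\beta+1/2)(k\vee k')}\le N_1^{1/2}\lambda_{\ell\ell'},\qquad 2^{(\beta+1/2)(k+k')}\le(k+k'+1)^{1/2}\lambda_{\ell\ell'}/\nu_{\ell\ell'}.\tag{2}$$
Then $\hat{\mathcal C}_\gamma(s,t)\in\mathbb L(\hat\mu(s),\hat\mu(t))$ is the average of
$$\sum_{\ell,\ell'\le L}\ \sum_{(k,k')\in\mathcal I_{\ell\ell'}}\psi^s_{\ell k}[\operatorname{Log}_{\hat\mu(s)}](T_{ij},Y_{ij})\otimes\psi^t_{\ell'k'}[\operatorname{Log}_{\hat\mu(t)}](T_{ij'},Y_{ij'})$$
over the subjects $i$ of the third group and all pairs $j\ne j'$.

A detail at spatial scale $2^{-\ell}$ can change within time $2^{-\ell}$, so it needs a short window. Theorem 2.1 says that this detail is small for most observations, which limits the variance caused by the short window. Neither estimator involves a frame or a parameterization.

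## 4. Asymptotic properties

Let $\mathcal F$ be the class of models satisfying Assumptions 2.1–2.3. We compare it with two subclasses:

- In $\mathcal F_{\rm loc}$, $d_{\mathcal M}(Y(t),\mu(t))\le\iota/2$ almost surely for all $t$.
- In $\mathcal F_{\rm den}$, each $Y(t)$ has a density bounded by $A$ with respect to volume.

Constants may depend on $\mathcal M,\beta,A$ and $\varphi$, but not on $n$ or $m$. Upper bounds hold for all $s,t\in[0,1]$ with the same constant. Lower bounds are stated for fixed distinct $s,t\in(0,1)$ and all sufficiently large $A$. We write $\|Z\|_\kappa=(\mathbf E|Z|^\kappa)^{1/\kappa}$.

### 4.1. Mean function

**Theorem 4.1.** *For every $\kappa\ge1$,*
$$\sup_{\mathcal F}\|d_{\mathcal M}(\hat\mu(t),\mu(t))\|_\kappa\le C_\kappa r_\mu .$$
*Every estimator of $\mu(t)$ has worst-case root mean squared error at least $cr_\mu$ over $\mathcal F_{\rm loc}\cap\mathcal F_{\rm den}$.*

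This is the rate of Cai and Yuan (2011) for real-valued data. The cut locus can destroy the smoothness of the mean, but it does not slow its estimation.

### 4.2. Covariance function

For a class $\mathcal H$ define
$$\mathcal R(\mathcal H)=\inf_{\hat{\mathcal C}}\sup_{\mathcal H}\big\{\mathbf E\|\mathscr P\hat{\mathcal C}-\mathcal C(s,t)\|_G^2\big\}^{1/2}.$$
The infimum is over all $\mathbb L$-valued estimators, and $\mathscr P$ transports to the fiber at $(\mu(s),\mu(t))$. This is the pointwise loss of Shao, Lin and Yao (2022). Put
$$r_{\rm cut}=n^{-1/2}+(nm^2)^{-1/3},\qquad r_{\rm loc}=n^{-1/2}+(nm)^{-b}+(nm^2)^{-b}(\log n)^{1-b}.$$

**Theorem 4.2.** *On every closed Riemannian manifold, for every integer $\beta\ge2$:*

*(a) $\mathcal R(\mathcal F)\asymp r_{\rm cut}$;*

*(b) $\mathcal R(\mathcal F_{\rm loc})\asymp r_{\rm loc}$;*

*(c) $\mathcal R(\mathcal F_{\rm den})\asymp r_{\rm loc}$ if every cut vector is conjugate, and $\mathcal R(\mathcal F_{\rm den})\asymp r_{\rm cut}$ otherwise.*

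*The rate $r_{\rm cut}$ is attained by $\hat{\mathcal C}_1$. Where the rate is $r_{\rm loc}$, it is attained by $\hat{\mathcal C}_\gamma$ for any fixed $\gamma\in(2\beta/(\beta+1),2)$.*

The exponent $1/3$ has a simple explanation. A fraction of order $h$ of the subjects can pass within distance $h$ of the cut locus at both $s$ and $t$. The sides on which they pass affect the covariance by order $h$. Only about $nm^2h^3$ pairs of visits are close enough in time to reveal both sides.

Every cut vector of a compact simply connected symmetric space is conjugate (Crittenden, 1962). The first case of (c) therefore covers the spheres of dimension at least two and the complex projective spaces, which are the planar shape spaces. Circles, flat tori and real projective spaces, including $SO(3)$, fall under the second case.

**Corollary 4.1.**

*(a) The rate $n^{-1/2}$ is attainable over $\mathcal F$ if and only if $m\gtrsim n^{1/4}$. It is attainable over $\mathcal F_{\rm loc}$ if and only if $m\gtrsim n^{1/(2\beta)}$.*

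*(b) The single estimator constructed with $\beta=2$ and $\gamma=1$ is rate optimal over $\mathcal F$ for every $\beta\ge2$.*

The exponent $1/3$ is not caused by measurement error.

**Proposition 4.1.** *Let $\mathcal F_0$ consist of the models in $\mathcal F$ in which $Y$ does not depend on $\zeta$. For each fixed $m\ge2$,*
$$c_m\{n(\log n)^{m-2}\}^{-1/3}\le\mathcal R(\mathcal F_0)\le Cn^{-1/3}.$$

**Remark 4.1.** Integrating the upper bounds over $(s,t)$ gives the same bounds for the covariance operator in Hilbert–Schmidt norm. We claim optimality only for the pointwise loss.

## 5. Illustration on the circle

Let $\mathcal M=\mathbb R/2\pi\mathbb Z$, let the times be uniform, and fix $0<t<s<1$. Each subject carries a fair sign $S$. At each visit, with probability $1-\epsilon$, the response is uniform on $[-1,1]$. With probability $\epsilon$ it is
$$Y(\tau)=S(\pi+\tau-s-U),\qquad U\sim\text{Uniform}(0,1).$$
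All paths are geodesics. For small $\epsilon$ the model belongs to $\mathcal F_{\rm den}$ and has $\mu\equiv0$. Its covariance is $\mathcal C(\tau,\tau')=g(\tau)g(\tau')$, where
$$g(\tau)=\epsilon\{\pi-\tfrac12+\tau-s-2\pi(\tau-s)_+\}.$$
Thus $\mathcal C$ is not differentiable at $(s,t)$. If instead $S\equiv1$, then near $s$ the mean solves $\mu=\epsilon\{\pi-\frac12+\tau-s-2\pi(\tau-s-\mu)_+\}$, so it too has a kink.

**Proposition 5.1.** *In the model with a fair sign, let $\tilde{\mathcal C}$ be the local linear estimator of Shao, Lin and Yao (2022), computed with the true mean and set to zero when undefined. For any deterministic bandwidths $h\to0$ and all large $n$,*
$$\|\tilde{\mathcal C}(s,t)-\mathcal C(s,t)\|_2\ge c\,(nm^2)^{-1/4}.$$

Here local linear smoothing needs $m\gtrsim n^{1/2}$ to reach the parametric rate, whereas $\hat{\mathcal C}_1$ needs only $m\gtrsim n^{1/4}$.

# Supplementary Material

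## S.1. Proofs of Main Results

We collect four elementary tools. For independent centered random vectors and $\kappa\ge2$, the Bernstein and Marcinkiewicz–Zygmund inequalities give
$$\Big\|\sum X_i\Big\|_\kappa\le C_\kappa\min\Big[\Big(\sum\mathbf E|X_i|^2\Big)^{1/2}+\max_i\|X_i\|_\infty,\ \Big(\sum\|X_i\|_\kappa^2\Big)^{1/2}\Big].\tag{S.1}$$
For $x,y,\alpha>0$, summing two geometric series gives
$$\sum_{k\ge0}\min(x2^{k/2},y2^{-\alpha k})\le C_\alpha x^{2\alpha/(2\alpha+1)}y^{1/(2\alpha+1)}.\tag{S.2}$$
Along a geodesic $y_\tau$, the function $f(p,y_\tau)$ is Lipschitz, and (G1) identifies its derivative wherever it exists. Hence
$$f(p,y_1)-f(p,y_0)=-\int_0^1\langle\operatorname{Log}_{y_\tau}p,\dot y_\tau\rangle\,\mathrm d\tau.\tag{S.3}$$
Finally, if a convex function is bounded in absolute value by $x$ on $\{|z|\le2R\}$, then its subgradients on $\{|z|\le R\}$ have norm at most $2x/R$.

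**Proof of Theorem 2.1.** Use normal coordinates $z$ at $\mu$, and let
$$g_y(z)=C_0|z|^2-f(z,y)+f(0,y)-\langle\operatorname{Log}_\mu y,z\rangle .$$
By (G1), $g_y$ is convex and nonnegative. Since $\mu$ is a minimizer,
$$\int\{g_y(z)+g_y(-z)\}P(\mathrm dy)\le2C_0|z|^2 .$$
Let $R\le r_0/(2\sqrt d)$. The ball $\{|z|\le2R\}$ lies in the convex hull of the $2d$ points on the coordinate axes with norm $2\sqrt dR$. Therefore $G_R(y)=\sup_{|z|\le2R}g_y(z)$ satisfies $\int G_R\,\mathrm dP\le CR^2$.

We now let the observation move. Suppose $\delta\le R$ and $d_{\mathcal M}(y,y')\le\delta$, and join $y$ to $y'$ by a minimizing geodesic $y_\tau$. By (G2), for $|z|\le2R$,
$$|\operatorname{Log}_{y_\tau}z-\operatorname{Log}_{y_\tau}\mu|\le C\{R+\omega(\mu,y;2R,\delta)\}.$$
Consider the convex function
$$\tilde g(z)=C_0|z|^2-f(z,y')+f(0,y')-\langle\operatorname{Log}_\mu y,z\rangle .$$
By (S.3), $|\tilde g|\le G_R(y)+C\delta\{R+\omega(\mu,y;2R,\delta)\}$ on $\{|z|\le2R\}$. If $|z|\le R$ and $v\in\mathcal G(z,y')$, then (G1) provides a subgradient of $\tilde g$ at $z$ within $CR$ of $v-\operatorname{Log}_\mu y$. It follows that
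$$\omega(\mu,y;R,\delta)\le C\{G_R(y)/R+R+(\delta/R)\,\omega(\mu,y;2R,\delta)\}.$$

Write $\phi(R)=\int\omega(\mu,y;R,\delta)P(\mathrm dy)$. For some $C_1\ge1$ we obtain
$$\phi(R)\le C_1R+C_1(\delta/R)\phi(2R),\qquad R\ge\delta ,$$
where the range $R>r_0/(2\sqrt d)$ is covered because $\omega$ is bounded. The finite number $\Theta=\sup_{R\ge4C_1\delta}\phi(R)/R$ thus satisfies $\Theta\le C_1+\Theta/2$. Consequently $\phi(\delta)\le\phi(4C_1\delta)\le8C_1^2\delta$. ∎

**Proof of Corollary 2.1.** Letting $\delta\to0$ in Theorem 2.1 proves the first assertion. The theorem and (S.3) give
$$F(\operatorname{Exp}_{\mu(t)}z,t)-F(\mu(t),t)=-\langle\mathbf EV(t),z\rangle+O(|z|^2),$$
so $\mathbf EV(t)=0$. Let $\rho=d_{\mathcal M}(\mu(t),\mu(t'))$. By Assumption 2.3, Lemma S.1 and Theorem 2.1,
$$\rho^2/A\le\{F(\mu(t'),t)-F(\mu(t),t)\}-\{F(\mu(t'),t')-F(\mu(t),t')\}\le C\rho|t-t'|.$$
Hence $\mu$ is Lipschitz. Then $\mathbf E|V(t')-V(t)|\le\mathbf E\,\omega_{C|t-t'|}(\mu(t),Y(t))\le C'|t-t'|$. Since $V$ is bounded, $\mathcal C$ is Lipschitz. ∎

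Below, $\psi^\circ$ denotes $\psi$ computed with $\Gamma_l$ in place of $\hat\Gamma_l$. The envelopes $a_\ell$ and the kernel errors $\xi_l$ are those of Lemma S.4.

**Proof of the upper bound in Theorem 4.1.** Suppress $t$, and let
$$F^\circ(p)=\sum_{\mathcal A}\mathbf E\psi^\circ_{\ell k}[f(p,\cdot)],\qquad Z=\hat F-F^\circ,\qquad x_k=(2^k/N_1)^{1/2}.$$
Then $(\ell,k)\in\mathcal A$ exactly when $x_k\le2^{-\ell-\beta k}$. Fix $\rho$ with $r_\mu\le\rho\le2\operatorname{diam}\mathcal M$, and a point $p$ within distance $\rho$ of $\mu$.

*Step 1: bias.* Apply Lemma S.4 to the continuous function $g=f(p,\cdot)-f(\mu,\cdot)$, for which $\sum_\ell\Delta_\ell g=g$. Lemma S.1 and Theorem 2.1 give $\mathbf Ea_\ell\le C\rho2^{-\ell}$. By (S.2),
$$|(F^\circ-F)(p)-(F^\circ-F)(\mu)|\le C\rho\sum_{\ell,k}\min(x_k,2^{-\ell-\beta k})\le C\rho r_\mu .$$

*Step 2: fluctuation.* The cut locus has volume zero, so $\nabla_p\Delta_\ell f(p,\cdot)=-\Delta_\ell\operatorname{Log}_p$. Apply Lemma S.4 to $g=\operatorname{Log}_p$. Now $a_\ell\le C$, and Theorem 2.1 gives $\mathbf Ea_\ell\le Cv_\ell$ with $v_\ell=2^{-\ell}+\rho$. As $v_\ell\ge1/n$, (S.1) shows that the average of $\mathbf E(a_\ell\mid W_i)$ over the second group has $L^\kappa$ norm at most $Cv_\ell$.

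Split the $(\ell,k)$ term of $\nabla Z(p)$ into three parts: the fluctuation given the first group and the $W_i$, the error in the kernels, and the fluctuation of $\mathbf E(\psi^\circ_{\ell k}\mid W_i)$ between subjects. By (S.1) and Lemma S.4, their $L^\kappa$ norms are at most constant multiples of
$$(v_\ell2^\ell x_k^2)^{1/2}+2^\ell x_k^2,\qquad v_\ell(2^\ell x_k^2)^{1/2},\qquad n^{-1/2}2^{-\beta k}v_\ell^{1/\kappa}.$$

On $\mathcal A$ we have $2^\ell x_k^2\le x_k$, so the first two are $O(x_k+\sqrt{\rho x_k})$. For fixed $\ell$, the $x_k$ increase geometrically to at most $N_1^{-b}2^{-\ell/(2\beta+1)}$. These two parts therefore sum to $O(r_\mu+\sqrt{\rho r_\mu})$. Since $\ell\le\log_2n$ on $\mathcal A$, the third part sums to at most
$$Cn^{-1/2}(1+\rho^{1/\kappa}\log n)\le C(r_\mu+\rho^{1/\kappa}r_\mu^{1-1/\kappa}).$$
Altogether, $\|\nabla Z(p)\|_\kappa\le C\sqrt{\rho r_\mu}$.

*Step 3: localization.* For $\kappa>\max(d,2)$, Morrey's inequality gives
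$$\sup_{B(\mu,\rho)}|Z-Z(\mu)|^\kappa\le C\rho^{\kappa-d}\int_{B(\mu,\rho)}|\nabla Z|^\kappa .$$
When $\rho>\iota/2$ we use all of $\mathcal M$ in place of the ball, which changes only the constants. The supremum of $|Z-Z(\mu)|$ thus has $L^\kappa$ norm at most $C\rho\sqrt{\rho r_\mu}$.

If $\rho/2<d_{\mathcal M}(\hat\mu,\mu)\le\rho$, then Assumption 2.3 and Step 1 imply
$$\rho^2/(4A)\le C\rho r_\mu+\sup_{B(\mu,\rho)}|Z-Z(\mu)| .$$
By Markov's inequality this event has probability at most $C_\kappa(r_\mu/\rho)^{\kappa/2}$. Since $\kappa$ is arbitrary, summing over $\rho=2^jr_\mu$ proves the bound for every moment. ∎

**Proof of the upper bounds in Theorem 4.2.** In each case, inequality (S.8) of Lemma S.2 holds with the stated $\gamma$. Condition on the first two groups, and write $p=\hat\mu(s)$, $q=\hat\mu(t)$ and
$$\Lambda=1+\{d_{\mathcal M}(p,\mu(s))+d_{\mathcal M}(q,\mu(t))\}/r_\mu .$$
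By Theorem 4.1, every moment of $\Lambda$ is bounded.

*Step 1: spatial truncation.* Define $\mathcal C_L$ as in (1), with $S_L\operatorname{Log}_p$ and $S_L\operatorname{Log}_q$ in place of the two logarithms. We have
$$|S_L\operatorname{Log}_p(y)-\operatorname{Log}_{\mu(s)}y|\le\omega_{C\Lambda r_\mu}(\mu(s),y),$$
and similarly at $t$. Theorem 2.1 and (G3) give $\|\mathscr P\mathcal C_L-\mathcal C(s,t)\|_G\le C\Lambda r_\mu$. As $\mathscr P$ is an isometry, it remains to bound $\hat{\mathcal C}_\gamma-\mathcal C_L$.

*Step 2: one pair of spatial scales.* Fix $\ell,\ell'\le L$, omit these subscripts from $\lambda,\nu,\mathcal I$, and put $w=2^{-\gamma(\ell\vee\ell')/2}$. Write $\psi_k=\psi^s_{\ell k}[\operatorname{Log}_p]$ and $a=\{\mathbf E(a_\ell^2\mid W)\}^{1/2}$. Primes denote the corresponding objects for $(t,q,\ell')$, and a bar denotes conditional expectation given $W$.

Since $2^{-\ell}\ge r_\mu/2$, (S.8) gives $\mathbf Ea^2\le C\Lambda^22^{-\gamma\ell}$, and likewise for $a'$. Both $a$ and $a'$ are bounded, so
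$$\mathbf E(aa')\le C\Lambda^2\lambda,\qquad \mathbf E\{(aa')^2\}\le C\Lambda^2w^2 .$$
By Lemma S.4, the part of $\mathcal C_L$ at these scales is $\sum_{k,k'}\mathbf E(\bar\psi_k^\circ\otimes\bar\psi_{k'}^{\prime\circ})$. Also $|\bar\psi_k|\le C\tilde\xi_ka$, where $\tilde\xi_k=2^{-\beta k}+\xi_{\ell+k}$. The conditional bias is therefore at most
$$C\Lambda^2\lambda\Big\{\sum_{\mathcal I^c}2^{-\beta(k+k')}+\sum_{\mathcal I}(\xi_{\ell+k}\tilde\xi'_{k'}+\tilde\xi_k\xi'_{\ell'+k'})\Big\}.$$

Given $W$, a subject contributes a $U$-statistic of $m$ i.i.d. visits, with kernel $H=\sum_{\mathcal I}\psi_k\otimes\psi'_{k'}$. The functions $J_l=2^l1\{|T-s|\le2^{1-l}\}$ satisfy $\mathbf E(J_lJ_{l'})\le C2^{(l+l')/2-|l-l'|/2}$. Expanding the square, and using Lemma S.4(c) and $2xy\le x^2+y^2$, gives
$$\mathbf E(\|H\|_G^2\mid W)\le C(aa')^2\sum_{\mathcal I}2^{\ell+\ell'+k+k'}.$$
Lemma S.4(c) also gives $\mathbf E(|\psi_k|^2\mid W)\le C2^{\ell+k}a^2$. Apply the Hoeffding decomposition given $W$, and average over the independent subjects. The conditional standard deviation is at most
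$$C\Lambda\Big\{\frac w{\sqrt n}\sum_{\mathcal I}\tilde\xi_k\tilde\xi'_{k'}+\frac w{\sqrt{N_1}}\sum_{\mathcal I}\big(2^{(\ell+k)/2}\tilde\xi'_{k'}+2^{(\ell'+k')/2}\tilde\xi_k\big)+\nu\Big(\sum_{\mathcal I}2^{k+k'}\Big)^{1/2}\Big\}.$$

We have $\lambda\le w\le2^{-(\ell\vee\ell')/2}$. Hence, on $\mathcal I$, the first condition in (2) gives
$$\|\xi_{\ell+k}\|_\kappa\le C(2^{\ell+k}/N_1)^{1/2}\le C2^{-\beta k}.$$
Remove the conditioning by the inequalities of Hölder and Minkowski. There are at most $I+1$ pairs with $k+k'=I$, and each omitted pair violates one of the conditions in (2). The root mean squared error at these scales is therefore at most a constant times
$$\frac w{\sqrt n}+\sum_{k\ge0}\min\Big(\frac{2^{k/2}}{\sqrt{N_1}},\lambda2^{-\beta k}\Big)+\sum_{I\ge0}\min\big\{\nu(I+1)^{1/2}2^{I/2},\ \lambda(I+1)2^{-\beta I}\big\}.\tag{S.4}$$

*Step 3: summation.* By (S.2), the first two terms of (S.4) sum over $\ell,\ell'$ to $O(r_\mu)$. Consider the third.

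Let $\gamma=1$. By symmetry take $\ell=\ell'+j$ with $j\ge0$, so that $\nu=N_2^{-1/2}2^{\ell'/2}$ and $\lambda=2^{-\ell'-j/2}$. Summing first over $\ell'$, by (S.2) with $\alpha=1$, gives the bound
$$CN_2^{-1/3}\sum_{I,j\ge0}(I+1)2^{-(\beta-1)I/3-j/6}\le CN_2^{-1/3}.$$
Moreover $N_1^{-b}\le N_1^{-2/5}=(n^{-1/2})^{2/5}(N_2^{-1/3})^{3/5}\le r_{\rm cut}$. The total error is $O(r_{\rm cut})$.

Let $\gamma>2\beta/(\beta+1)=2b/(1-b)$. The terms with $I>\log_2n$ total $O(1/n)$. For the others, replace $I+1$ by $C\log n$ and apply (S.2). At each pair of scales this gives
$$C(\log n)^{1-b}\nu^{2b}\lambda^{1-2b}\le C(\log n)^{1-b}N_2^{-b}\,2^{(\ell+\ell')\{b-\gamma(1-b)/2\}}.$$
The expression in braces is negative, so the total error is $O(r_{\rm loc})$. ∎

**Proof of the lower bounds in Theorems 4.1 and 4.2.** We use the two-point method. If two models have data distributions with bounded Kullback–Leibler divergence, the minimax risk is at least a constant times the distance between their targets (Tsybakov, 2009, Theorem 2.2). For the covariance, both models will have the same mean, so their targets lie in the same fiber. Fix smooth $[0,1]$-valued functions $\varphi_1,\varphi_2$ with disjoint supports and $\varphi_1(s)=\varphi_2(t)=1$. The times are uniform.

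*Step 1: concentrated models.* Fix $p$ and an orthonormal basis $e_1,\dots,e_d$ of $T_p\mathcal M$. For $|\alpha|\le1/2$, let $Q_\alpha$ be the increasing bijection of $[-1,1]$ that carries the uniform law to the density $(1+\alpha x)/2$. It is jointly smooth in $\alpha$ and its argument. Let $\eta$ be a subject-level random function with $|\eta|\le1/2$ and $\beta$ uniformly bounded derivatives. With $\zeta$ uniform on $[-1,1]^d$, set
$$Y(\tau)=\operatorname{Exp}_p\{\sigma(Q_{\eta(\tau)}(\zeta_1),\zeta_2,\dots,\zeta_d)\}.\tag{S.5}$$

For small fixed $\sigma$, the Hessian of $F(\cdot,\tau)$ lies between $1/2$ and $2$ on $B(p,4\sigma\sqrt d)$. Outside $B(p,3\sigma\sqrt d)$, this function exceeds $F(p,\tau)$ by a fixed amount. The model therefore belongs to $\mathcal F_{\rm loc}\cap\mathcal F_{\rm den}$, and $d_{\mathcal M}(\mu(t),p)\asymp|\mathbf E\eta(t)|$. If $\mathbf E\eta\equiv0$, then
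$$\mu\equiv p,\qquad\mathcal C(s,t)=(\sigma/3)^2\,\mathbf E\{\eta(s)\eta(t)\}\,e_1\otimes e_1 .$$

To obtain $n^{-1/2}$ for the mean, take $\eta\equiv S/2$ for a sign $S$ with $\mathbf ES\in\{0,n^{-1/2}\}$. For the covariance, take $\eta=(S\varphi_1+S'\varphi_2)/4$ for fair signs with $\mathbf E(SS')\in\{0,n^{-1/2}\}$. The divergence is bounded even if the signs are observed.

To obtain $N_1^{-b}$, let $\vartheta\in\{0,1\}$ and $h\asymp N_1^{-1/(2\beta+1)}$ with $h<|s-t|$. For the mean take $\eta=\vartheta h^\beta\varphi((\cdot-t)/h)/2$. For the covariance take $\eta=S\{\varphi_2+\vartheta h^\beta\varphi((\cdot-s)/h)\}/4$ with a fair sign $S$. The targets differ by order $h^\beta$, and the divergence is $O(N_1h^{2\beta+1})$ even if the signs are observed.

*Step 2: the logarithmic term.* The last term of $r_{\rm loc}$ is dominated by $N_1^{-b}$ when $m>\log^2n$. We may thus assume that $m\le\log^2n$ and that $n$ is large. Choose a multiple $I$ of three with $N_2I2^{-(2\beta+1)I}\asymp1$, so that $I\asymp\log n$. For $I/3\le k\le2I/3$ let
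$$\phi_k(\tau)=2^{-\beta k}\varphi(2^k(\tau-s)),\qquad\tilde\phi_k(\tau)=2^{-\beta(I-k)}\varphi(2^{I-k}(\tau-t)).$$
In (S.5) take $\eta=\sum_k(S_k\phi_k+S_k'\tilde\phi_k)$. The derivatives of distinct summands are nonzero on disjoint sets, so the first $\beta$ derivatives of $\eta$ are uniformly bounded. Also $|\eta|\le\bar\eta=C2^{-\beta I/3}$. In model 0 all signs are independent and fair. In model 1 we set $S_k'=S_k$. The covariances differ by order
$$I2^{-\beta I}\asymp N_2^{-b}(\log n)^{1-b}.$$

Relative to $\eta=0$, the likelihood of a subject is $\prod_j\{1+\eta(T_j)x_j\}$, where $\sigma x_j$ is the first coordinate of the $j$th response. It is at least $1/2$ for large $n$. By orthogonality of the products of the $x_j$, the $\chi^2$ divergence for one subject is at most
$$2\sum_{l=2}^m\binom ml\big\|\mathbf E_1\eta^{\otimes l}-\mathbf E_0\eta^{\otimes l}\big\|_{L^2}^2 .$$
Since $\langle\phi_k,\phi_{k'}\rangle\langle\tilde\phi_k,\tilde\phi_{k'}\rangle\le C2^{-(2\beta+1)I-|k-k'|}$, the term $l=2$ is $O(m^2I2^{-(2\beta+1)I})$.

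For $l\ge3$, pass from model 0 to model 1 one pair of signs at a time. Each change is an average of the mixed derivative $\partial_{S_k}\partial_{S_k'}\eta^{\otimes l}$, whose norm is at most $Cl^22^{-(\beta+1/2)I}\bar\eta^{\,l-2}$. These terms therefore total $O(m^3\bar\eta^2I^22^{-(2\beta+1)I})$, which is of smaller order. The divergence for $n$ subjects is bounded. This completes the lower bound $r_{\rm loc}$.

*Step 3: a jump of the logarithm.* Let $U$ have a density supported in the unit ball of $\mathbb R^d$, with smooth square root. We construct a point $p$ and a chart with the following property. For every small $h$, there is a random pair of points $x_+,x_-$ near the center of the chart, independent of $U$, such that $|x_+-x_-|\le Ch$ and
$$|\mathbf E\operatorname{Log}_p(x_++hU)-\mathbf E\operatorname{Log}_p(x_-+hU)|\ge c.\tag{S.6}$$
Sums are taken in the chart, and $D$ denotes a large constant.

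(i) On any closed manifold, fix $p$ and let $q$ be a farthest point from $p$. There are distinct $v_+,v_-\in\mathcal G(p,q)$, since otherwise $f(p,\cdot)$ would be differentiable at its maximum with nonzero gradient. Use normal coordinates at $q$, and let $x_\pm$ lie on the two geodesics at distance $Dh$ before $q$. By Lemma S.2(a), $\operatorname{Log}_p(x_\pm+hU)$ is within $C/D+Dh$ of $v_\pm$. This proves (S.6).

(ii) Suppose that $v\in T_p\mathcal M$ is a cut vector that is not conjugate. Then $\operatorname{Exp}_p$ is a diffeomorphism on some ball $B(v,\varrho)$, which we use as the chart. Let $\theta$ be uniform on a small spherical cap around $v/|v|$, and put $x_\pm=\{\mathfrak c(\theta)\mp Dh\}\theta$. For any fixed $\varrho'>0$ we can arrange that $x_\pm+hU\in B(v,\varrho')$.

The cut time is Lipschitz on the unit sphere of $T_p\mathcal M$ (Itoh and Tanaka, 2001). For large $D$, the point $x_++hU$ therefore precedes the cut vector on its ray, and $x_-+hU$ lies beyond the cut vector on its ray. The first point equals its own logarithm, whose inner product with $v$ is at least $|v|^2-\varrho'|v|$. The logarithm $v'$ of the second satisfies $|v'|\le|v|+\varrho'$, and $|v'-v|\ge\varrho$ by injectivity. Thus
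$$\langle v',v\rangle\le|v|^2+\varrho'|v|+(\varrho'^2-\varrho^2)/2 .$$
Choosing $\varrho'$ small proves (S.6).

*Step 4: the two models.* Let $\epsilon>0$ be a small constant. With probability $1-\epsilon h$ a subject follows (S.5) with $\eta=0$. Otherwise it is *rare* and receives fair signs $S_1,S_2$. These are independent in model 0 and equal in model 1. At each visit of a rare subject, draw $(x_+,x_-)$, $U$ and a copy $U'$ of $U$ independently. For a small constant $c_0$ put
$$Z_1(\tau)=x_++1_{S_1=-1}\,\varphi_1(\tau)(x_--x_+)+hU+c_0(\tau-s)U'.\tag{S.7}$$
Define $Z_2$ in the same way from $S_2,\varphi_2,t$ and independent draws. In the chart, set $Y=\chi Z_1+(1-\chi)Z_2$, where $\chi$ is a smooth $[0,1]$-valued function equal to one on $\operatorname{supp}\varphi_1$ and zero on $\operatorname{supp}\varphi_2$.

Assumption 2.2 holds uniformly in $h$. At any time at most one sign is involved, so the two models have the same marginal laws. In case (ii), the first two terms of (S.7) add up to a multiple of $\theta$ with length bounded below. This point lies in a given ball of radius $h$ with probability $O(h^{d-1})$. Since $\max(\chi,1-\chi)\ge1/2$, rare subjects have marginal density $O(1/h)$, and the population has bounded density.

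In both cases, the marginal law of a rare subject is a mixture of laws with density $O(h^{-d})$ on balls of radius $O(h)$. By Lemma S.3, the contribution of rare subjects to $\nabla F(\cdot,\tau)$ has Lipschitz constant $O(\epsilon)$, and its size is $O(\epsilon h)$. For small $\epsilon$, the function $F(\cdot,\tau)$ therefore remains strongly convex near $p$, and its minimizer satisfies $d_{\mathcal M}(\mu(\tau),p)\le C\epsilon h$. Assumption 2.3 follows as in Step 1. Both models belong to $\mathcal F$, and in case (ii) to $\mathcal F_{\rm den}$.

Their covariances differ by $\epsilon h\,J_s\otimes J_t$, where
$$J_\tau=\tfrac12\{\mathbf E\operatorname{Log}_{\mu(\tau)}(x_++hU)-\mathbf E\operatorname{Log}_{\mu(\tau)}(x_-+hU)\}.$$
By (S.6) and Lemma S.3, $|J_\tau|\ge c/2-C\epsilon$. For small fixed $\epsilon$, the difference is of order $h$.

*Step 5: the divergence.* Reveal which subjects are rare and all the pairs $(x_+,x_-)$. Condition on these and on the times. For a rare subject, let $p_\pm$ be the joint density of the responses at times in $\operatorname{supp}\varphi_1$, given $S_1=\pm1$. Define $q_\pm$ similarly for $\varphi_2$ and $S_2$. The other responses do not depend on the signs. The likelihood ratio of model 1 to model 0 is
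$$1+\frac{p_+-p_-}{p_++p_-}\cdot\frac{q_+-q_-}{q_++q_-}.$$
Its $\chi^2$ divergence is at most $\mathsf H^2(p_+,p_-)\,\mathsf H^2(q_+,q_-)$, where $\mathsf H^2(p_+,p_-)=\int(\sqrt{p_+}-\sqrt{p_-})^2$.

Changing $S_1$ shifts (S.7) by $O(h)$, and $U'$ has finite Fisher information. Subadditivity of $\mathsf H^2$ gives
$$\mathsf H^2(p_+,p_-)\le C\sum_{j:\,T_j\in\operatorname{supp}\varphi_1}\min\{1,h^2/(T_j-s)^2\},$$
and likewise for $q_\pm$. Each visit contributes $O(h)$ in expectation, and no visit occurs in both sums. The expected product is therefore $O(m^2h^2)$. A subject is rare with probability $\epsilon h$, so the total divergence is $O(nm^2h^3)$. Taking $h$ to be a small multiple of $N_2^{-1/3}$, and using Step 1, proves the lower bound $r_{\rm cut}$. ∎

Corollary 4.1 follows by comparing the terms in the rates and noting that $\mathcal F$ shrinks as $\beta$ increases.

**Proof of Proposition 4.1.** The upper bound follows from Theorem 4.2. For the lower bound, replace $(\tau-s)U'$ in (S.7) by $\sum_{l=1}^m(\tau-s)^lU^{(l)}$, where the $U^{(l)}$ are independent copies of $U$. Modify $Z_2$ likewise, and draw every variable once per subject. There is now no measurement error. Step 4 is unchanged, because for a rare subject $Y(s)$ and $Y(t)$ are still independent given the signs.

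Suppose that $T_1,\dots,T_k$ are the times in $\operatorname{supp}\varphi_1$, with $k\ge1$. The polynomial $1-\prod_{j\le k}\{1-(\tau-s)/(T_j-s)\}$ vanishes at $s$ and equals one at each $T_j$. Add to it the polynomial that interpolates $\varphi_1-1$ at $s,T_1,\dots,T_k$, whose coefficients are bounded because $\varphi_1$ is smooth. The sum has degree at most $k$, vanishes at $s$, and agrees with $\varphi_1$ at each $T_j$. Its coefficients are $O(1/\prod_j|T_j-s|)$.

Changing $S_1$ thus has the same effect on the observations as shifting $(U^{(1)},\dots,U^{(m)})$ by $O(h/\prod_j|T_j-s|)$. Hence
$$\mathsf H^2(p_+,p_-)\le C_m\min\Big\{1,\ h^2\Big/\prod_{j\le k}(T_j-s)^2\Big\}.$$
A product of $k$ independent uniform variables has density $\log^{k-1}(1/x)/(k-1)!$, so this bound integrates to $O(h\log^{k-1}(1/h))$. The divergence vanishes unless both supports contain a visit, and together they contain at most $m$ visits. The total divergence is therefore $O(nh^3\log^{m-2}(1/h))$. Take $h\asymp\{n(\log n)^{m-2}\}^{-1/3}$. ∎

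**Proof of Proposition 5.1.** The second mixture component has bounded density. By Lemma S.3, its contribution to $\nabla F$ is $O(\epsilon)$-Lipschitz. Assumption 2.3 follows as in Step 4, and $\mu\equiv0$ by symmetry.

Given the times, $\tilde{\mathcal C}(s,t)$ is a weighted sum of raw covariances whenever it is defined. The weights sum to one and are supported on $N$ pairs of visits, where $\mathbf EN\le4N_2h^2$. Their squares therefore sum to at least $1/N$. For small $h$ the windows at $s$ and $t$ are disjoint. The products of the uniform responses from distinct pairs are orthogonal to each other and to all remaining terms, so the conditional variance is at least $c/N$. When the estimator is undefined, its error is $|\mathcal C(s,t)|>0$. By Jensen's inequality, the mean squared error is at least $c/(1+4N_2h^2)$. This proves the claim when $h\le N_2^{-1/4}$.

When $h>N_2^{-1/4}$, the kernel-weighted averages of bounded functions of the rescaled times have variance $O\{n^{-1}+(N_2h^2)^{-1}\}=o(1)$. Within the window, $\mathcal C(\tau,\tau')$ equals an affine function minus $2\pi\epsilon g(t)(\tau-s)_+$, up to $O(h^2)$. Let $K$ be the symmetric smoothing kernel, normalized to have unit integral. The conditional bias is then
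$$-2\pi\epsilon g(t)\,h\Big\{\int u_+K(u)\,\mathrm du+o_p(1)\Big\}.$$
Since $g(t)>0$, the root mean squared error is at least $ch\ge cN_2^{-1/4}$. ∎

## S.2. Technical Lemmas

**Lemma S.1.** *If $d_{\mathcal M}(p,p')\le\rho$ and $d_{\mathcal M}(y,y')\le\delta$, then*
$$|f(p',y')-f(p,y')-f(p',y)+f(p,y)|\le C(\rho\wedge\delta)\{\rho\vee\delta+\omega_{\rho\vee\delta}(p,y)\}.$$

*Proof.* If $\rho\le\delta$, apply (S.3) to $f(\cdot,y')$ and $f(\cdot,y)$ along a minimizing geodesic from $p$ to $p'$, and subtract. If $\delta<\rho$, integrate from $y$ to $y'$ instead and use (G2). ∎

**Lemma S.2.**

*(a) If a minimizing geodesic from $p$ to $y\ne p$ remains minimizing when prolonged by a length $u>0$, then $\omega(p,y;0,\delta)\le C\delta/u$.*

*(b) For all $p$, $t$ and $\delta>0$,*
$$\mathbf E\,\omega^2(p,Y(t);0,\delta)\le C\{\delta+d_{\mathcal M}(p,\mu(t))\}^\gamma.\tag{S.8}$$
*This holds with $\gamma=1$ on $\mathcal F$. It holds with any $\gamma\in[1,2)$ on $\mathcal F_{\rm loc}$, and also on $\mathcal F_{\rm den}$ if every cut vector is conjugate.*

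*Proof.* (a) Let $q$ be the endpoint of the prolongation, and put $l=d_{\mathcal M}(p,y)$. For any $y'$,
$$d_{\mathcal M}(p,y')-l\ge u-d_{\mathcal M}(y',q)\ge\{f(q,y)-f(q,y')\}/u .$$
Also $f(p,y')-f(p,y)\ge l\{d_{\mathcal M}(p,y')-l\}$. Let $z$ be the normal coordinate of $y'$ at $y$. Apply (G1) to $f(q,\cdot)$, using $-(u/l)\operatorname{Log}_yp\in\mathcal G(y,q)$. This gives
$$f(p,z)\ge f(p,0)-\langle\operatorname{Log}_yp,z\rangle-C|z|^2/u .$$
The convex function $C_0|z|^2-f(p,z)+f(p,0)-\langle\operatorname{Log}_yp,z\rangle$ thus lies between $0$ and $C|z|^2/u$. For $\delta\le r_0/2$, its subgradients on $\{|z|\le\delta\}$ are $O(\delta/u)$, and (G2) finishes the proof. For larger $\delta$ the claim is trivial.

(b) We have $\omega(p,y;0,\delta)\le\omega_{\delta+d_{\mathcal M}(p,\mu(t))}(\mu(t),y)$, and $\omega$ is bounded. The claim for $\mathcal F$ follows from Theorem 2.1. The claim for $\mathcal F_{\rm loc}$ follows from smoothness of the logarithm within the injectivity radius.

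If every cut vector is conjugate, the Jacobian of $\operatorname{Exp}_p$ at $\{\mathfrak c(\theta)-u\}\theta$ is $O(u)$, uniformly in $p$ and $\theta$. By (a) and polar coordinates,
$$\int\omega^2(p,y;0,\delta)\,\mathrm dy\le C\int_0^{\operatorname{diam}\mathcal M}\min(1,\delta/u)^2\,u\,\mathrm du\le C_\gamma\delta^\gamma .\qquad∎$$

**Lemma S.3.** *For every ball $B$ of sufficiently small radius $h$ and all $p,p'$,*
$$\int_B|\operatorname{Log}_py-\operatorname{Log}_{p'}y|\,\mathrm dy\le Ch^{d-1}d_{\mathcal M}(p,p').$$

*Proof.* The distributional Hessian of a convex function is dominated by its Laplacian. Integrating the Laplacian by parts against a cutoff function shows that the gradient of a Lipschitz convex function has total variation $O(h^{d-1})$ on a ball of radius $h$. By (G1), the same holds for $y\mapsto\operatorname{Log}_yp$. By (G2), it holds for $y\mapsto\operatorname{Log}_py$, uniformly in $p$.

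Formula (S.3), applied along a minimizing geodesic from $p$ to $p'$, now shows that $f(p',\cdot)-f(p,\cdot)$ has total variation at most $Ch^{d-1}d_{\mathcal M}(p,p')$ on $B$. This function is Lipschitz, so its total variation equals $\int_B|\operatorname{Log}_yp'-\operatorname{Log}_yp|\,\mathrm dy$. Apply (G2) once more. ∎

**Lemma S.4.** *Let $g$ be bounded and measurable. Let $a_0=\sup|g|$, and for $\ell\ge1$ let $a_\ell$ be the oscillation of $g$ on the ball of radius $(A+\iota)2^{-\ell}$ around $Y(t)$. Evaluate $\psi_{\ell k}=\psi^t_{\ell k}[g]$ at $(T,Y(T))$, and let $\mathbf E_T$ integrate over $T$ only. Under Assumptions 2.1 and 2.2:*

*(a) $|\mathbf E_T\psi^\circ_{\ell k}|\le C2^{-\beta k}a_\ell$ and $\sum_{k\ge0}\mathbf E_T\psi^\circ_{\ell k}=\Delta_\ell g(Y(t))$;*

*(b) $|\mathbf E_T(\psi_{\ell k}-\psi^\circ_{\ell k})|\le C\xi_{\ell+k}a_\ell$, where $\xi_l$ depends only on the first group and $\|\xi_l\|_\kappa\le C_\kappa(2^l/N_1)^{1/2}$ whenever $2^l\le N_1$;*

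*(c) $|\psi_{\ell k}|\le C2^{\ell+k}\,1\{|T-t|\le2^{1-\ell-k}\}\,a_\ell$.*

*Proof.* The integral kernel of $\Delta_\ell$ is supported within distance $\iota2^{-\ell}$ of the diagonal, and its derivatives of order $j$ are $O(2^{(d+j)\ell})$. For $\ell\ge1$, $\Delta_\ell$ annihilates constants. By the chain rule, $G(\tau)=\Delta_\ell g(Y(\tau))$ therefore satisfies
$$|G^{(j)}(\tau)|\le C2^{j\ell}a_\ell,\qquad|\tau-t|\le2^{-\ell},\quad0\le j\le\beta .$$
The case $j=0$ gives (c).

The kernel $K_l^\circ$ built from $\Gamma_l$ satisfies $\mathbf E_T\{K_l^\circ(T)P(T)\}=P(t)$ for every polynomial $P$ of degree below $\beta$. Taylor's formula gives
$$|\mathbf E_T\{K^\circ_{\ell+k}(T)G(T)\}-G(t)|\le C2^{-\beta k}a_\ell ,$$
which proves (a) by telescoping.

For (b), let $\xi_l=|\hat\Gamma_l-\Gamma_l|+1_{l\ge1}|\hat\Gamma_{l-1}-\Gamma_{l-1}|$ in Frobenius norm. Both matrices have bounded inverses, which gives the first inequality. Raising the eigenvalues is the projection onto a convex set containing $\Gamma_l$, so it does not increase the error. The empirical matrix is an average of order $N_1$ independent terms, each with bound and variance $O(2^l)$. The moment bound follows from (S.1). ∎
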